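# Extracting Certainty Takes Time: The Computational Price of Regret Bounded by Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online decision problems have too many experts to list, but have linear costs and an efficient offline optimizer. For $N$ experts with bounded costs, Hazan and Kale proved regret $O(\sqrt{Q\log N}+\log N)$, where $Q$ bounds the variation of the leading experts. Their algorithm keeps a weight for every expert.

We determine how much of this guarantee survives in polynomial time when the experts are points of $\mathbb R^n$, accessed through a linear optimization oracle. Suppose that $n^2\le N\le 2^n$, that $Q\ge n$ is given, and that the horizon $T\ge 3n^2Q$ is polynomial in $n$. Up to logarithmic factors, the optimal regret is then $\sqrt{nQ}$. If $Q$ bounds the variation of every expert, it is $(n\log N)^{1/4}\sqrt Q$. Even the classical bound $O(\sqrt{T\log N})$ cannot be attained with polynomially many oracle calls.

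If one-way functions exist, polynomial gaps persist without oracles, on specially constructed decision sets that have polynomial-time optimizers. This assumption is necessary for one efficient oblivious adversary to defeat all efficient learners.

## 1 Introduction

Two general results make online learning applicable to large decision problems. Multiplicative weights has regret $O(\sqrt{T\log N})$, so a large number of experts is statistically cheap. Kalai and Vempala [19] showed that, for linear costs in $\mathbb R^n$, an offline optimizer yields an efficient online algorithm with regret $\mathrm{poly}(n)\sqrt T$. So a large number of experts is also computationally cheap.

Answering a question of Cesa-Bianchi, Mansour and Stoltz [7], Hazan and Kale [14] replaced $T$ in the first result by the variation of the leading experts. They argued that adversarial costs should be no harder than stochastic ones, and conjectured that variation can replace the horizon throughout online learning.

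Their paper leaves two algorithms side by side. Lazy Projection is efficient on large structured sets, but it pays for the variation in all $n$ directions. Variation MW pays only for the leaders, but it takes time proportional to $N$. We ask whether one algorithm can have both advantages. We show that in general it cannot, and we find the exact exponents of the loss.

### 1.1 Learning with an optimization oracle

The experts form a set $V\subset\mathbb R^n$ of at most $N$ points. In round $t$, expert $v$ has cost $f_t\cdot v\in[-1,1]$. The learner can maximize linear functions over $V$ and has no other access to it.

Following [14], $\mathrm{VAR}^\infty_T$ is the largest variation of any expert, and $\mathrm{VAR}^{\max}_T$ is the largest variation of a leader. In the parameter range of the abstract, the regret bounds are as follows, up to logarithmic factors in $n$.

| Promise | Given the list of experts [14] | Optimal in polynomial time with an oracle |
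|---|---|---|
| $\mathrm{VAR}^\infty_T\le Q$ | $\sqrt{Q\log N}$ | $(n\log N)^{1/4}\sqrt Q$ |
| $\mathrm{VAR}^{\max}_T\le Q$ | $\sqrt{Q\log N}$ | $\sqrt{nQ}$ |

The lower bounds are unconditional, and they depend only logarithmically on the number of oracle calls. They already give polynomial gaps when $N\le n^2$. The first also holds with $Q=T$, where it is a statement about ordinary worst-case regret.

### 1.2 Learning on explicit decision sets

A learner who can read the optimizer's code might evade an oracle lower bound. Assuming one-way functions, we construct two families of sets for which this does not help. Each has a public polynomial-time optimizer and $\log N\le n^\epsilon$, for any fixed $\epsilon>0$.

On the first family, every efficient learner has regret at least $n^\gamma\sqrt T$, for an absolute constant $\gamma>0$ and polynomial horizons $T\ge n$.

On the second, regret $O(\sqrt{T\log n})$ is efficiently attainable. Yet every efficient learner suffers $n^{1/2-\epsilon}\sqrt Q$ on sequences with $\mathrm{VAR}_T^{\max}\le Q$. Here an efficient learner cannot replace $T$ by the variation, although an inefficient one can.

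### 1.3 Discussion of the results

The lower bounds share one idea. The experts form a chain, and each link becomes visible only when the costs point at it. An algorithm that knows $V$ puts weight on links that have not yet appeared. An efficient algorithm cannot find them, so it must play every stage as a new two-expert game.

The difficulty is that the optimizer accepts every linear objective, including ones unrelated to the costs. We add experts that win on all objectives except those that already identify a link. In the oracle model these experts hide the chain. In the explicit constructions they make optimization easy.

The hard sets are built for this purpose. We claim no hardness for any particular classical problem, such as shortest paths.

### 1.4 Independent costs vs. an adversary

Suppose the costs are i.i.d. and every expert has variance at most $\sigma^2$. By Bernstein's inequality and a union bound, following the leader has expected regret $O(\sqrt{\sigma^2T\log N}+\log N\log T)$. It uses one oracle call per round.

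The theorem of [14] matches the main term against an adversary. Our first lower bound shows that no oracle-efficient algorithm does. On the sets we construct, the adversary is statistically harmless and computationally costly.

### 1.5 A brief history of efficient prediction

The closest lower bound is that of Hazan and Koren [15], who showed that roughly $\sqrt N$ time is needed for $N$ unstructured experts, even with an optimization oracle. Their result does not apply to linear problems of polynomial dimension, where sublinear regret is efficiently attainable. The recent oracle lower bounds [2, 26] concern Euclidean rates, which become attainable once enough calls are allowed to compute projections. Gatmiry, Schneider and Jegelka [9] compute near-optimal regularizers in time exponential in the dimension.

Chains of hidden random vectors come from Nemirovski's lower bound for parallel optimization [21]; see also [6]. Chains that can be computed backwards but not forwards come from Blum's separation of PAC and mistake-bound learning [5]. Our converse combines learning by inversion [16, 17] with the analysis of Thompson sampling in [23].

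Our algorithm combines the perturbed leader [19], the variation penalty of [14], and optimistic prediction [22, 25]. A factor $n^{1/4}$ is familiar from Gaussian smoothing on the Euclidean ball [1], and anisotropic perturbations are studied in [3]. Upper bounds of the form $\sqrt{nQ}$ are already known [8]. We include a short proof, using the determinant argument of [13], to show that our lower bound is tight.

## 2 Notation and background

Let $n\ge2$, let $V$ span $\mathbb R^n$ with $|V|\le N$, and let $K=\mathrm{conv}(V)$. An *oracle* for $V$ maps each $q\in\mathbb R^n$ to an expert maximizing $q\cdot v$. Its tie-breaking rule is part of the instance.

A cost sequence is fixed before play and is *admissible*, meaning that $|f_t\cdot v|\le1$ for all $t$ and all $v\in V$. The learner chooses $x_t\in K$ before seeing $f_t$. With $F_t=\sum_{s\le t}f_s$,
$$\mathrm{Regret}=\sum_{t=1}^T f_t\cdot x_t-\min_{v\in V}F_T\cdot v .$$
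A *leader* at time $t$ is any expert minimizing $F_t\cdot v$. Define
$$\mathrm{VAR}_t(v)=\sum_{s\le t}\big((f_s-F_t/t)\cdot v\big)^2\le\sum_{s\le t}(f_s\cdot v)^2 .$$
Let $\mathrm{VAR}^\infty_T=\max_{v\in V}\mathrm{VAR}_T(v)$. Let $\mathrm{VAR}^{\max}_T$ be the maximum of $\mathrm{VAR}_t(v)$ over $1\le t\le T$ and all leaders $v$ at time $t$.

Put $\mu_1=0$, $\mu_t=F_{t-1}/(t-1)$ for $t\ge2$, and $g_t=f_t-\mu_t$. Thus $|g_t\cdot x|\le2$ on $K$.

**Lemma 1** *For every $v\in V$, $\ \sum_{t\le T}(g_t\cdot v)^2\le1+2\,\mathrm{VAR}_T(v)$.*

**Proof:** The first term is at most 1. The rest follows from the identity $\mathrm{VAR}_t(v)-\mathrm{VAR}_{t-1}(v)=\frac{t-1}{t}(g_t\cdot v)^2$ for $t\ge2$. ∎

We write $\|x\|_A^2=x^\top Ax$ and take $\mathrm{sign}(0)=1$. We use five published facts.

**(F1)** [4] In polynomial time, with $O(n^2\log n)$ oracle calls, one can find a basis contained in $V$ in which every expert has coordinates in $[-2,2]$.

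**(F2)** [18] For $A\succeq0$, the Frank–Wolfe method with $i$ oracle calls finds a convex combination of experts that minimizes $\theta\cdot x+\|x\|_A^2$ over $K$ to within $O(\max_{x,y\in K}\|x-y\|_A^2/i)$.

**(F3)** [12] If one-way functions exist, there is a polynomial-time pseudorandom generator $G:\{\pm1\}^{d-1}\to\{\pm1\}^d$. No probabilistic polynomial-time test distinguishes its output on a uniform seed from a uniform string with non-negligible advantage.

**(F4)** [11] There is a constant $\kappa$ such that for all $d,D\ge2$ there is a code $\mathrm{Enc}:\{\pm1\}^{d-1}\to\{\pm1\}^m$ with $2\le m\le(dD)^\kappa$ and the following property. In time $\mathrm{poly}(dD)$ one can encode, and given $z\in\{\pm1\}^m$ one can list all $s$ with $z\cdot\mathrm{Enc}(s)\ge m/D$.

**(F5)** [17] Suppose one-way functions do not exist. Let $\phi_d$ be a polynomial-time function of a uniform string $w$ of length $\mathrm{poly}(d)$, and let $p$ be a polynomial. There is a probabilistic polynomial-time $I$ such that, for infinitely many $d$, the pairs $(w,\phi_d(w))$ and $(I(1^d,\phi_d(w)),\phi_d(w))$ are within total variation distance $1/p(d)$.

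## 3 Algorithms and main results

### 3.1 Learning with an optimization oracle

By (F1), the algorithm may change coordinates so that $e_1,\dots,e_n\in V\subset[-2,2]^n$. It then chooses the shape of its perturbation by a sampled version of Khachiyan's rounding method [20].

---

**Algorithm 1** Rounding

1. Set $C=I/n$, $U=\lceil2.5\,n\ln(4n)\rceil$ and $p=1/(64n^4)$.
2. Draw $Z\sim\mathcal N(0,C^{-1})$ and let $v$ be the oracle's answer to $Z$.
3. If $\|v\|^2_{C^{-1}}>4n$, replace $C$ by $(1-\frac1{2n})C+\frac1{2n}vv^\top$.
4. If the last $\lceil p^{-1}\ln((U+1)T)\rceil$ draws caused no update, return $C$. Otherwise go to step 2.

---

**Algorithm 2** Variation FPL

1. Input: $0<\eta\le1/4$ and a noise distribution. Set $A_0=I/(4n)$.
2. In round $t$, draw a noise vector $Z$ and play
$$x_t=\arg\min_{x\in K}\ (F_{t-1}+\mu_t+Z)\cdot x+\eta\|x\|^2_{A_{t-1}} .$$
3. Observe $f_t$ and set $A_t=A_{t-1}+g_tg_t^\top$.

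---

Running time in the next theorem counts oracle calls, real arithmetic operations and Gaussian samples.

**Theorem 2** *Given $N$, $T$ and $Q$, Variation FPL can be tuned and run in time $\mathrm{poly}(n,T)$ with either of the following guarantees.*

*(a) If $\mathrm{VAR}^\infty_T\le Q$, then $\ \mathbb E\,\mathrm{Regret}=O\big((n\log N)^{1/4}\sqrt Q+\sqrt{n\log N}\big)$.*

*(b) If $\mathrm{VAR}^{\max}_T\le Q$, then $\ \mathrm{Regret}=O\big(\sqrt{nQ\log(nT)}+n\log(nT)\big)$.*

The lower bounds restrict only the number of oracle calls.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds. Consider any randomized algorithm that makes at most $M\ge1$ oracle calls in $T$ rounds, and let $L=\ln(MT)$.*

*(a) Let $n\le Q\le T$, and let $k$ be an integer with $1\le k\le n/(64L)$. There is an instance with $|V|\le n^{2k}$ and at most $Q$ nonzero cost vectors, and hence $\mathrm{VAR}^\infty_T\le Q$, on which*
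$$\mathbb E\,\mathrm{Regret}\ge c\,(nk/L)^{1/4}\sqrt Q .$$

*(b) Let $Q\ge2$, $T\ge3n^2Q$ and $n\ge8L$. There is an instance with $|V|\le4n$ and $\mathrm{VAR}^{\max}_T\le Q$ on which*
$$\mathbb E\,\mathrm{Regret}\ge c\sqrt{nQ}\,/L^{3/2}.$$

To obtain the table in Section 1.1, take $k=\lfloor\min\{\ln N/(2\ln n),\,n/(64L)\}\rfloor$.

### 3.2 Learning on explicit decision sets

An *explicit family* is a sequence of sets $V_d\subset\mathbb Q^{n}$, with $n=n(d)\le\mathrm{poly}(d)$, whose oracle is implemented by one polynomial-time algorithm given $1^d$. An *efficient adversary* samples a whole admissible sequence in time $\mathrm{poly}(d)$. An *efficient learner* is a probabilistic polynomial-time online algorithm, which may depend on the family and on the adversary's code.

**Theorem 4** *Assume one-way functions exist. There is an absolute constant $\gamma>0$ such that for every $\epsilon\in(0,1/4)$ there are two explicit families, with $\ln|V_d|\le n^\epsilon$ for large $d$, that have the following properties.*

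*(a) On the first family, for each polynomial $T(d)\ge n$, some efficient adversary forces every efficient learner to have expected regret at least $n^\gamma\sqrt T$ for all large $d$.*

*(b) On the second family, an efficient learner has regret $O(\sqrt{T\log n})$ on all admissible sequences. However, for each polynomial $Q(d)\ge2$, some efficient adversary whose sequences satisfy $\mathrm{VAR}^{\max}_T\le Q$ forces every efficient learner to have expected regret at least $n^{1/2-\epsilon}\sqrt Q$ for all large $d$.*

**Theorem 5** *Assume one-way functions do not exist. Take any explicit family and any efficient adversary whose sequences satisfy $\mathrm{VAR}^{\max}_T\le Q$. Then some efficient learner has expected regret $O(\sqrt{Q\log|V_d|}+\log|V_d|)$ against this adversary, for infinitely many $d$.*

Consequently, the conclusion of Theorem 4(b) holds if and only if one-way functions exist.

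## 4 Analysis of the Variation FPL algorithm

The Gaussian noise bounds the instability of the algorithm in terms of the second moment of $g_t$ at the next perturbed leader. The variation penalty then cancels this second moment.

**Proof: (Theorem 2)** We state three lemmas and prove them afterwards. Put $W=\sqrt{n\ln(2N)}$.

**Lemma 6** *Rounding makes $\mathrm{poly}(n,\log T)$ calls and returns a positive definite convex combination $C$ of matrices $vv^\top$ with $v\in V$. With probability at least $1-1/T$, it satisfies $\mathbb E\max_vZ\cdot v\le4W$ for $Z\sim\mathcal N(0,C^{-1})$.*

Define $\psi_t(\theta)=\min_{x\in K}\,\theta\cdot x+\eta\|x\|_{A_t}^2$, and let $X_t(\theta)$ be the unique minimizer. Since the costs are fixed, we may use the same $Z$ in every round when computing expectations. Let $y_t=X_t(F_t+Z)$ and
$$\delta_t=g_t\cdot(x_t-y_t)-\eta(g_t\cdot y_t)^2-\eta\|x_t-y_t\|^2_{A_{t-1}} .$$

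**Lemma 7** *If the noise is symmetric and $\ell$ is a leader at time $T$, then*
$$\mathbb E\,\mathrm{Regret}\le\mathbb E\max_vZ\cdot v+2\eta\big(1+\mathrm{VAR}_T(\ell)\big)+\sum_t\mathbb E\,\delta_t .$$

**Lemma 8** *For any noise, $\delta_t\le\frac2\eta\ln(\det A_t/\det A_{t-1})$. If $Z\sim\mathcal N(0,\eta^{-2}C^{-1})$, then also $\mathbb E\,\delta_t\le4\eta\|g_t\|_C^2$.*

For (a), use the noise $\mathcal N(0,\eta^{-2}C^{-1})$. Because $C$ is a convex combination of matrices $vv^\top$, Lemma 1 gives $\sum_t\|g_t\|_C^2\le1+2Q$. A failure of Rounding adds at most 2 to the expected regret. Hence
$$\mathbb E\,\mathrm{Regret}\le\frac{4W}{\eta}+10\eta(1+Q)+2 .$$
Choose $\eta=\min\{1/4,\sqrt{W/(1+Q)}\}$.

For (b), use $Z=0$. Since $e_i\in V$, we have $\|g_t\|_2^2\le4n$. The AM–GM inequality gives $\ln(\det A_T/\det A_0)\le n\ln(1+16nT)$. Hence
$$\mathrm{Regret}\le2\eta(1+Q)+\frac{2n}{\eta}\ln(1+16nT).$$
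Choose $\eta=\min\{1/4,\sqrt{n\ln(1+16nT)/(1+Q)}\}$.

It remains to compute $x_t$. By (F2), $i$ calls give a point $\hat x_t\in K$ with objective error $O(\eta T/i)$. Since $A_{t-1}\succeq I/(4n)$, this implies $\|\hat x_t-x_t\|_2^2=O(nT/i)$. Also $\|f_t\|_2^2\le n$. So $O(n^2T^3)$ calls change each round's cost by at most $1/T$. ∎

We turn to the three lemmas.

**Proof: (Lemma 6)** Each update multiplies $\det C$ by at least $(1-\frac1{2n})^n(1+2)\ge3/2$. Initially $\det C=n^{-n}$. At all times $\mathrm{tr}\,C\le4n$, so $\det C\le4^n$. The number $u$ of updates is therefore at most $n\ln(4n)/\ln1.5\le U$, and
$$C\succeq2^{-u/n}\,I/n\succeq I/(16n^3).$$
In particular, $\|v\|^2_{C^{-1}}\le64n^4$ for all experts.

Call $v$ *long* if $\|v\|^2_{C^{-1}}>4n$. By a union bound over at most $U+1$ matrices, with probability at least $1-1/T$ the returned $C$ produces a long answer with probability at most $p$.

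Assume this holds. Answers that are not long contribute at most $\sqrt{4n}\sqrt{2\ln(2N)}$ to $\mathbb E\max_vZ\cdot v$, by the Gaussian maximal inequality. Since $\mathbb E\|Z\|_C^2=n$, Cauchy–Schwarz bounds the contribution of long answers by $\sqrt{p\cdot64n^5}=\sqrt n$. The sum is at most $4W$. ∎

**Proof: (Lemma 7)** Put $\theta=F_{t-1}+\mu_t+Z$, so that $x_t=X_{t-1}(\theta)$. Evaluating an objective at $x_t$ gives
$$\psi_{t-1}(F_{t-1}+Z)\le\psi_{t-1}(\theta)-\mu_t\cdot x_t .$$
We have $F_t+Z=\theta+g_t$. Expanding the quadratic objective around its minimizer $x_t$ gives
$$\psi_t(F_t+Z)\ge\psi_{t-1}(\theta)+\eta\|x_t-y_t\|^2_{A_{t-1}}+g_t\cdot y_t+\eta(g_t\cdot y_t)^2 .$$
Together these yield
$$f_t\cdot x_t\le\psi_t(F_t+Z)-\psi_{t-1}(F_{t-1}+Z)+\delta_t .$$
Sum over $t$ and take expectations. By symmetry of the noise, $\mathbb E\,\psi_0(Z)\ge-\mathbb E\max_vZ\cdot v$. By Lemma 1 and $\|\ell\|_{A_0}^2\le1$,
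$$\mathbb E\,\psi_T(F_T+Z)\le F_T\cdot\ell+\eta\big(2+2\,\mathrm{VAR}_T(\ell)\big).\qquad∎$$

**Proof: (Lemma 8)** Write $g=g_t$. We always have $\delta_t\le4\le1/\eta$. With $s^2=\|g\|^2_{A_{t-1}^{-1}}$, completing the square gives $\delta_t\le s^2/(4\eta)$. The first claim follows from $\min\{1,s^2\}\le2\ln(1+s^2)$ and $\det A_t=(1+s^2)\det A_{t-1}$.

For the second claim, regard $x_t$ and $y_t$ as functions of $Z$. The point $y_t(Z-2g)$ minimizes the objective that defines $x_t(Z)$, plus the extra term $\varphi(g\cdot x)$, where $\varphi(a)=-a+\eta a^2$. Adding the two optimality inequalities gives
$$\varphi\big(g\cdot y_t(Z-2g)\big)\le\varphi\big(g\cdot x_t(Z)\big).$$
The function $\varphi$ is strictly decreasing on $[-2,2]$. Hence $g\cdot x_t(Z)\le g\cdot y_t(Z-2g)$.

Let $\Lambda$ be the density of the law of $Z-2g$ with respect to the law of $Z$. With $r^2=\eta^2\|g\|_C^2$, we have $\mathbb E(\Lambda-1)^2=e^{4r^2}-1$. Therefore
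$$\mathbb E\,\delta_t\le\mathbb E\big[(\Lambda-1)\,g\cdot y_t-\eta(g\cdot y_t)^2\big]\le\frac{e^{4r^2}-1}{4\eta}.$$
If $r^2\le1/4$, this is at most $2r^2/\eta$. Otherwise $\delta_t\le1/\eta\le4r^2/\eta$. ∎

## 5 Analysis of the oracle lower bounds

All our adversaries use the following *walk schedule*, with integer parameters $D,b\ge1$.

Run $D$ independent simple random walks one after another. Each starts at 0 and stops on reaching $\pm b$. Cut the process off after $2Db^2$ steps in total. If a walk reaches $-b$, negate all its steps. Let $\sigma_t\in\{\pm1\}$ be the resulting steps. The steps of walk $j$ form *phase* $j$.

Given vectors $u_1,\dots,u_D$ chosen independently of the walks, the costs in phase $j$ are
$$f_t=-\sigma_tu_j .$$
Any remaining rounds have zero cost.

The schedule is *complete* if all $D$ walks finish, in which case its costs sum to $-b\sum_ju_j$. A walk has expected length $b^2$. By Markov's inequality, the schedule is complete with probability at least $1/2$.

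**Lemma 9** *Condition on the learner's coins, the earlier phases, $u_1,\dots,u_{j-1}$, and the pair $\{u_j,-u_j\}$. Suppose that $u_j$ is then uniform on this pair, and that the learner's decisions in phase $j$ are bounded and depend only on the conditioned data and the past costs. Then its expected cost in phase $j$ is zero.*

**Proof:** Write $u_j=\omega u$, where $\omega$ is a uniform sign. Multiplying the steps by $\omega$ undoes the negation in distribution, so $(\omega\sigma_t)$ is an ordinary stopped random walk. The learner's cumulative cost in the phase is thus a martingale with a bounded number of steps. ∎

**Proof: (Theorem 3)** As before, the proofs of the lemmas come afterwards. In each part we construct a random instance. Some fixed instance is then at least as hard.

*Part (a).* The case of a single chain is the following.

**Lemma 10** *Let $m\le T$ and $1\le D\le\sqrt{m/(32L)}$, and suppose $2Db^2\le T$. There is a random instance in $\mathbb R^m$, with at most $6mD$ experts and $2Db^2$ rounds, on which every algorithm making at most $M$ calls has expected regret at least $bD/7$.*

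Split the coordinates into $k$ blocks, each of size at least $n'=\lfloor n/k\rfloor\ge32L$. Set
$$D=\Big\lfloor\sqrt{n'/(32L)}\Big\rfloor,\qquad b=\Big\lfloor\sqrt{\lfloor Q/k\rfloor/(2D)}\Big\rfloor .$$
Both are at least 1, and $6D\le n$.

Draw an independent instance from Lemma 10 for each block. Let $V$ be the product of their expert sets, so $|V|\le n^{2k}$. The oracle answers block by block. Play the $k$ cost sequences in turn, which takes at most $Q$ rounds.

The regret is the sum of the regrets on the blocks. Once the other blocks are fixed, the learner is an algorithm with at most $M$ calls for the remaining block. Its total expected regret is therefore at least
$$kbD/7=\Omega\big(\sqrt{kDQ}\big)=\Omega\big((nk/L)^{1/4}\sqrt Q\big).$$

*Part (b).* We describe the construction in general form, since Section 6 uses it again.

Let $dD\le n-1$ and $\rho=2dD$. Write vectors as $(x_0;x)$, and call $x_0$ the *toll*. Among the other $n-1$ coordinates, mark $D$ disjoint blocks of size $d$.

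A *chain* is a sequence $(c_1,\dots,c_j)$ with $0\le j\le D$ and $c_i\in\{\pm1\}^d$. Given a set $\mathcal C$ of chains closed under taking prefixes, let $V(\mathcal C)$ consist of:

- the *chain experts* $\big(j(d-\tfrac12);\,c_1,\dots,c_j,0,\dots,0\big)$, one for each chain in $\mathcal C$;
- the *guards* $(\rho;\pm\rho e_i)$, for $1\le i\le n-1$.

The empty chain gives the expert 0.

**Lemma 11** *Consider any objective $(-\tau;q)$, and let $q_j$ be block $j$ of $q$. Some maximizer over $V(\mathcal C)$ is a guard, the expert 0, or a chain of some length $j$ whose last block is $\mathrm{sign}(q_j)$.*

Given $(c_1,\dots,c_D)\in\mathcal C$ and $Q\ge2$, put $b=\lfloor\sqrt{DQ}\rfloor$. The adversary opens with $b^2$ rounds of cost $(1/(b\rho);0)$. It then runs the walk schedule, with $u_j$ equal to $c_j/\rho$ on block $j$ and zero elsewhere.

**Lemma 12** *These costs are admissible, occupy at most $3n^2Q$ rounds, and satisfy $\mathrm{VAR}^{\max}_T\le Q$. The opening costs are nonnegative on every expert. In expectation over the walks, the best expert has total cost at most $-b/(8d)$.*

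Now take $d=\lceil4\log_2(MT)\rceil$ and $D=\lfloor(n-1)/d\rfloor$. The assumption $n\ge8L$ gives $D\ge1$ and $D\ge n/(4d)$. Draw $c_1,\dots,c_D$ independently and uniformly.

Let $\mathcal C$ contain the empty chain and all chains $(c_1,\dots,c_{j-1},\pm c_j)$. Then $|V(\mathcal C)|\le4n$. The oracle returns the best of the candidates in Lemma 11, breaking ties lexicographically.

Consider a *truncated game*, in which calls during phase $j$ are answered using only the guards and the chains of length at most $j$. Treat the opening as phase 0. If the learner sees an impossible transcript, let it stop calling the oracle and play 0. Its cost in every round then lies in $[-1,1]$, and is nonnegative in the opening.

The truncated oracle in phase $j$ is unchanged when $c_j$ is negated. Lemma 9 therefore applies to every phase. By Lemma 12, the expected regret in the truncated game is at least $b/(8d)$.

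In that game, calls made before phase $i$ are independent of $c_i$. The real and truncated games agree unless one such call has $\mathrm{sign}(q_i)=\pm c_i$ for some $i$. This has probability at most $MD\,2^{1-d}$.

The regret in either game has absolute value at most $2T$. So the expected regrets differ by at most $8MDT\,2^{-d}$. This is at most $1/(16d)$, because $dD\le T$, $T\ge24$ and $2^d\ge(MT)^4$. The real expected regret is thus at least
$$\frac b{16d}=\Omega\big(\sqrt{nQ}/L^{3/2}\big).\qquad∎$$

We now prove the three lemmas.

**Proof: (Lemma 10)** Draw $c_1,\dots,c_D$ independently and uniformly from $\{\pm1\}^m$, and put $z_j=\frac1m\sum_{i\le j}c_i$. The experts are arranged in levels:
$$V^0=\{\pm e_i: i\le m\},\qquad V^j=\Big\{z_{j-1}\pm\frac{c_j}m\pm\Big(1-\frac jD\Big)e_i: i\le m\Big\}\quad(1\le j\le D).$$
The two signs in $V^j$ are chosen independently. There are at most $6mD$ experts. The oracle uses the lowest level containing a maximizer, and breaks ties within that level lexicographically.

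Run the walk schedule with $u_j=c_j/3$. If $|c_i\cdot c_j|\le m/D$ for all $i\ne j$, then $|c_j\cdot v|\le3$ for every expert, so the costs are admissible. If this condition fails, replace all costs by zero.

The term $(1-j/D)e_i$ hides the higher levels. Indeed, suppose that
$$|q\cdot c_j|\le\frac mD\|q\|_\infty. \tag{1}$$
Then
$$\max_{v\in V^j}q\cdot v\le q\cdot z_{j-1}+\Big(1-\frac{j-1}D\Big)\|q\|_\infty\le\max_{v\in V^{j-1}}q\cdot v .$$
Hence, if (1) holds for all $j>i$, the answer to $q$ is determined by levels $0,\dots,i$.

Define a truncated game in which calls during phase $i$ are answered from levels $0,\dots,i$, and the costs are never replaced by zero. On an impossible transcript, the learner stops calling the oracle and plays 0.

Level $i$ is unchanged when $c_i$ is negated. By Lemma 9, the learner's expected cost in this game is zero. The best expert always has total cost at most zero, because $V^0$ is symmetric. If the schedule is complete, the expert $z_D\in V^D$ has total cost
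$$-\frac b{3m}\Big\|\sum_jc_j\Big\|_2^2 ,$$
whose mean is $-bD/3$. Completeness is independent of the $c_j$. The expected regret in the truncated game is therefore at least $bD/6$.

In that game, calls made before phase $j$ are independent of $c_j$. By Hoeffding's inequality, each violates (1) with probability at most $2e^{-m/(2D^2)}\le2(MT)^{-16}$. The same bound applies to each event $|c_i\cdot c_j|>m/D$. So the two games differ with probability at most $2(MD+D^2)(MT)^{-16}$.

Every possible expert has $\ell_1$ norm at most $D+1$, so the regret in either game has absolute value at most $2T^2$. The expected regrets thus differ by at most $16(MT)^{-12}\le1/256$. Finally, $bD/6-1/256\ge bD/7$. ∎

**Proof: (Lemma 11)** Let $\beta=\|q\|_\infty$. A chain has value $\sum_{i\le j}\big(q_i\cdot c_i-\tau(d-\frac12)\big)$, and the best guard has value $\rho(\beta-\tau)$. There are two cases.

1. Suppose $\tau\ge(1-\frac1{2d})\beta$. Take a shortest chain of maximum value. If it is nonempty, its last term is positive, so
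$$q_j\cdot c_j>\tau(d-\tfrac12)\ge\beta(d-1).$$
This forces every coordinate of $c_j$ to have the sign of the corresponding coordinate of $q_j$.

2. Suppose $\Delta=\beta-\tau>\beta/(2d)$. Each term is at most
$$d\beta-\tau(d-\tfrac12)=\beta/2+\Delta(d-\tfrac12)\le2d\Delta .$$
Every chain then has value at most $\rho\Delta$, so a guard is optimal. ∎

**Proof: (Lemma 12)** Tolls lie in $[0,\rho]$, so each opening cost lies in $[0,1/b]$. Each later cost has absolute value at most 1 on a guard, and at most $d/\rho=1/(2D)$ on a chain expert. This proves admissibility. The number of rounds is at most $b^2(1+2D)\le3n^2Q$.

For a chain expert $v$,
$$\sum_t(f_t\cdot v)^2\le1+\frac{2Db^2}{4D^2}\le1+\frac Q2\le Q .$$
To bound $\mathrm{VAR}_T^{\max}$, it now suffices to show that a guard is never a leader.

After every round, the cumulative cost has the form $\lambda(1;-z)$ with $\lambda>0$ and $\|z\|_\infty\le1$. Until the first walk finishes, $\|z\|_\infty<1$. Every guard then has positive cost, while the expert 0 has cost zero. Afterwards, guards have nonnegative cost, while the chain $(c_1)$ has cost $-\lambda/2$. So no guard ever leads.

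The best expert always has cost at most zero. If the schedule is complete, the chain $(c_1,\dots,c_D)$ has total cost
$$\frac b\rho\Big(D\big(d-\tfrac12\big)-Dd\Big)=-\frac b{4d}.$$
Completeness has probability at least $1/2$, which gives the last claim. ∎

## 6 Analysis of the explicit families

We now make the whole expert set public. It contains exponentially many chains, and the adversary secretly chooses one of them.

**Proof: (Theorem 4)** Let $G$ be the generator from (F3). For $c\in\{\pm1\}^d$, define
$$[c]=c(1)\,\big(c(2),\dots,c(d)\big),\qquad H(c)=G([c]).$$
Thus $[c]$ determines $c$ up to sign. Call a chain *valid* if $c_{i-1}=H(c_i)$ for all $i\ge2$. Valid chains are closed under taking prefixes. Each is determined, in polynomial time, by its length and its last block.

Fix an integer $r\ge2/\epsilon$ and put $D=d^r$. The adversary draws $c_D$ uniformly and uses the valid chain of length $D$ ending in $c_D$. The next lemma replaces the truncated games of Section 5. Its proof is given afterwards.

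**Lemma 13** *Suppose an efficient adversary plays a fixed opening and then the walk schedule with $u_j=u_j(c_j)$. Assume each map $u_j$ is computable in polynomial time and satisfies $u_j(-c)=-u_j(c)$. Then every efficient learner's expected total cost over the $D$ phases is negligible in $d$ in absolute value.*

*Part (b).* Let $n=dD+1$ and $V_d=V(\mathcal C)$, where $\mathcal C$ is the set of valid chains. Then $|V_d|\le D2^d+2n$, so $\ln|V_d|=O(d)\le n^\epsilon$ for large $d$.

By Lemma 11, optimization requires checking only the guards, the expert 0, and one valid chain of each length. So the family is explicit.

Use the costs of Lemma 12. By Lemmas 12 and 13, for large $d$ every efficient learner has expected regret at least
$$\frac b{9d}=\Omega\big(d^{r/2-1}\sqrt Q\big).$$
Since $n=d^{r+1}+1$ and $r\ge2/\epsilon$, this exceeds $n^{1/2-\epsilon}\sqrt Q$ for large $d$.

For the positive claim, note that every expert has $\ell_1$ norm at most $2\rho$. Admissibility on the guards implies $\|f_t\|_\infty\le1/\rho$. Following the regularized leader on $K$ with the regularizer $\|x\|_p^2$, where $p=1+1/\ln n$, therefore has regret $O(\sqrt{T\log n})$ [24]. Its convex programs can be solved to the required accuracy in polynomial time using the linear optimizer [10].

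*Part (a).* Take the code from (F4), and define $\hat c=c(1)\,\mathrm{Enc}([c])\in\{\pm1\}^m$. Let $n=Dm$, divided into $D$ blocks of size $m$. The experts are
$$\frac1m(\hat c_1,\dots,\hat c_j,0,\dots,0)\pm\Big(1-\frac jD\Big)e_i ,$$
over all valid chains of length $0\le j\le D$ and all $i\le n$. Again $\ln|V_d|=O(d)\le n^\epsilon$ for large $d$.

To optimize a nonzero objective $q$, scale it so that $\|q\|_\infty=1$. The best expert associated with a chain has value
$$1+\sum_{i\le j}\Big(\frac{q_i\cdot\hat c_i}m-\frac1D\Big).$$
So a shortest optimal chain is either empty or satisfies $q_j\cdot\hat c_j>m/D$.

For $\theta$ uniform on $[-1,1]$, the word $\mathrm{sign}(q_j-\theta\mathbf 1)$ has mean $q_j$ and takes at most $m+1$ values. One of these values has inner product greater than $m/D$ with $\hat c_j$. List-decoding these words and their negatives therefore finds $[c_j]$. Doing this for every $j$, and trying both signs of $c_j$, gives a polynomial-size list containing an optimal chain. So this family is also explicit.

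Run the walk schedule with $b=\lfloor\sqrt{T/(2D)}\rfloor\ge1$. Let $u_j$ equal $\hat c_j/2$ on block $j$ and zero elsewhere. These costs are admissible.

The best expert always has cost at most zero, since $\pm e_i\in V_d$. When the schedule is complete, the full chain has cost $-bD/2$. By Lemma 13, for large $d$ the expected regret is at least $bD/5=\Omega(\sqrt{DT})$. Since $n\le D^{2\kappa+1}$, we may take $\gamma=1/(4\kappa+3)$. ∎

**Proof: (Lemma 13)** Let $S(j,c)$ be the following randomized procedure. It sets $c_j=c$, computes the earlier blocks using $H$, simulates the game through phase $j$, and outputs the learner's cost in that phase. It runs in polynomial time and has output in $[-T,T]$.

Let $Y$ be uniform on $\{\pm1\}^d$. When $c_j=Y$, the earlier blocks depend only on $[Y]$, and the sign $Y(1)$ is independent of $[Y]$. Lemma 9 gives $\mathbb E\,S(j,Y)=0$.

In the real game, $c_j$ has the law of $H^{D-j}(Y)$. The expected total cost is therefore
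$$\sum_{j=1}^D\mathbb E\,S\big(j,H^{D-j}(Y)\big)=\sum_{j=1}^D\sum_{i=0}^{D-j-1}\Big[\mathbb E\,S\big(j,H^i(H(Y))\big)-\mathbb E\,S\big(j,H^i(Y)\big)\Big].$$
Consider the test that, on input $y$, picks one of these pairs $(j,i)$ uniformly and accepts with probability $\frac12+S(j,H^i(y))/(2T)$. Its advantage in distinguishing $H(Y)$ from $Y$ is at least the absolute value of the sum divided by $2TD^2$.

But $H(Y)$ is the output of $G$ on a uniform seed. By (F3), the sum is negligible. ∎

**Proof: (Theorem 5)** Let $\ell$ be the final leader selected by the optimizer. First consider an ideal learner that, in each round, draws an expert from the conditional law of $\ell$ given the past costs.

Condition on $f_1,\dots,f_{t-1}$. Let $P$ be the law of $f_t$, and let $P_v$ be its law given also $\ell=v$. Put $h_v=g_t\cdot v$. Since $\mu_t$ is now fixed, the expected regret in this round is
$$\sum_v\Pr[\ell=v]\,\big(\mathbb E_Ph_v-\mathbb E_{P_v}h_v\big).$$
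Take $0<\eta\le1/4$. We have $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$. Combining this with the variational formula for relative entropy gives
$$\begin{aligned}-\eta\,\mathbb E_{P_v}h_v-\eta^2\,\mathbb E_{P_v}h_v^2&\le\mathbb E_{P_v}\ln(1-\eta h_v)\\&\le\mathrm{KL}(P_v\|P)+\ln\mathbb E_P(1-\eta h_v)\\&\le\mathrm{KL}(P_v\|P)-\eta\,\mathbb E_Ph_v .\end{aligned}$$
Average over $v$ and over the past, and sum over $t$. By the chain rule, the relative entropies sum to the mutual information between $\ell$ and the costs, which is at most $\ln|V_d|$. Lemma 1 then gives
$$\mathbb E\,\mathrm{Regret}\le\eta(1+2Q)+\frac{\ln|V_d|}{\eta}.$$
The ideal learner does not use $\eta$, so we may optimize it.

To implement this learner, let $T'\in[T,2T)$ be a power of two. Apply (F5), with error $1/(4T)$, to the function that maps the adversary's coins and a uniform $t\le T'$ to $(t,f_1,\dots,f_{t-1})$. Costs after round $T$ are taken to be zero.

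In round $t$, the learner inverts the observed prefix, runs the adversary on the recovered coins, and plays the final leader of the resulting sequence. For infinitely many $d$, the total variation errors of the $T$ rounds sum to at most $T'/(4T)\le1/2$. The expected regret thus exceeds that of the ideal learner by at most 1. ∎

## 7 Conclusions and Future Work

An offline optimizer suffices for sublinear regret with linear costs, but it does not suffice for the regret of multiplicative weights. In the oracle model, the dimension must enter as $n^{1/4}$ when all experts have small variation, and as $n^{1/2}$ when only the leaders do. Both exponents are attained. Assuming one-way functions, the exponent $1/2$ is also optimal on explicit decision sets.

Two questions remain. First, our explicit lower bound for worst-case regret has a positive exponent, but does not reach $1/4$. The loss comes from encoding each link in its own list-decodable block. Second, our hard sets are not $0/1$ polytopes, and we do not represent them by small linear programs. It would be valuable to know whether either kind of structure restores the Hazan–Kale bound in polynomial time.
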